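# The Price of Sparsity in Kalman-like Observers for Integrator Networks, with Applications to Cooperative Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy must be given up to keep the information matrix of a multi-agent Kalman filter sparse. We consider single- and double-integrator agents with time-varying position measurements on an arbitrary graph. In the proposed observer, each sensor runs a small Riccati recursion of its own. At time $k$, these recursions are coupled only through $O(\varepsilon^{-2}\log k)$ time averages of each agent's position, and the correction is a quadratic program with the sparsity of the sensing graph. If this program is solved exactly, the observer is consistent and its covariance is at most $(1+\varepsilon)\beta$ times the centralized Kalman covariance. Here $\beta$ measures how unevenly individual precisions vary in time. For scalar precisions it is a ratio of arithmetic to harmonic means, and it equals one for time-invariant networks of any size and conditioning. We also prove worst-case lower bounds, at a prescribed time $k$, on the covariance reported by any consistent graph-sparse filter. With $o(k)$ variables per agent the factor $\beta$ cannot be improved, and a bounded factor requires $\Omega(\log k)$ variables even when $\beta=1$.

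**Index Terms.** Multi-agent systems, cooperative localization, information filter, observer design.

## I. Introduction

In cooperative localization, a few agents sense their own position and the others rely on relative measurements. The measurement update of the information filter respects the sensing graph. The prediction step does not, because eliminating past states couples all the agents.

Existing methods give up scalability, consistency, or accuracy. Centralized-equivalent filters [3], [4] track all cross-correlations, so their storage per agent grows with the network. Approximate recursions [5] may be overconfident. Covariance intersection [6] is consistent but may discard much of the information.

De Carli, Bastianello, and Dimarogonas [1], building on [2], replace process noise by exponential forgetting. Their information matrix stays sparse, the correction is computed by ADMM, and exponential stability is established under a small-gain condition. Their benchmark, however, is the centralized forgetting-factor observer. On a chain of $N$ agents, this benchmark is worse than the Kalman filter by a factor of at least $\sqrt N/6$ for every scalar forgetting factor (Section VI). This raises the question of how close to the Kalman filter any sparsity-preserving prediction can be.

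Related approximations include finite-memory estimators [7], truncated or banded information matrices [8], [9], and conservative sparsification in mapping [10], [11]. Spectral guarantees are available for batch problems with Laplacian structure solved through a server [12]. In the dual control problem, local controllers are near-optimal when the stabilizability and detectability constants are uniform in the network size [13], [14], a condition that fails when anchors are scarce. We know of no earlier consistent graph-sparse recursion for time-varying networks whose loss is bounded independently of size and conditioning with logarithmically many variables per agent.

Our construction combines several existing ideas. Duplicating variables to avoid fill-in appears in C-KLAM [15], and tying duplicates through averages is the principle of the BDDC preconditioner [16]. Sharing information among the duplicates is in the spirit of covariance intersection. The averaging windows are organized as in exponential histograms [17]. For time-invariant coefficients, geometrically graded grids are known to approximate matrix square roots efficiently [18]. The constant $\beta$ is a version of Muckenhoupt's $A_2$ characteristic [19].

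The contributions are the following.

1. A prediction step that preserves the sensing graph, accounts for process noise, and uses $O(\varepsilon^{-2}\log k)$ position-sized variables per agent.
2. A proof that, for single and double integrators with exact correction, the observer is consistent and within a factor $(1+\varepsilon)\beta$ of the Kalman filter on every graph (Theorem 1). Under uniform observability, the number of variables is bounded in time and logarithmic in the observability constants (Corollary 1).
3. Worst-case lower bounds at a prescribed time, which show that the factor $\beta$ and the logarithm are both necessary for the reported covariance of graph-sparse filters (Theorem 2).

The results concern the prediction step and the accuracy it permits. We do not bound the number of ADMM iterations needed for the correction.

*Notation.* We write $\|x\|_M^2=x^\top Mx$ for $M\succeq0$, and $(\mathsf Du)_t=u_{t+1}-u_t$. An interval $I$ is a set of $|I|$ consecutive integers, and $\operatorname{avg}_{I}$ is the mean over $I$. Dyadic intervals have the form $[a2^j,(a+1)2^j)$. Sans-serif operators act only on the time index. The letter $C$ denotes absolute constants that may change between lines.

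## II. System Model

Consider agents $i\in\mathcal V=\{1,\dots,N\}$ with positions $p_{i,t}\in\mathbb R^d$ and dynamics

$$(\mathsf D^np_i)_t=w_{i,t},\qquad n\in\{1,2\},\quad t\ge0. \tag{1}$$

The state is $x_{i,k}=\operatorname{col}(p_{i,k},\dots,p_{i,\bar k})$, where $\bar k=k+n-1$. For $n=2$ this is the position–velocity model with noise entering the velocity. Known inputs are removed by subtracting the forced response.

Each sensor $e\in\mathcal E$ involves one agent (a local measurement) or two agents (a relative measurement). With $p_{e,t}=\operatorname{col}(p_{i,t})_{i\in e}$, it returns

$$y_{e,t}=H_{e,t}p_{e,t}+v_{e,t}. \tag{2}$$

Two agents are neighbors if they share a sensor. Agent $i$ is involved in $\Delta_i$ sensors, and $\Delta=\max_i\Delta_i$.

**Assumption 1 (Noise and prior).** The noises have zero mean and covariances $\operatorname{Cov}w_{i,t}=Q_{i,t}\succ0$ and $\operatorname{Cov}v_{e,t}=R_{e,t}\succ0$. Agent $i$ has either an unbiased prior $\bar x_{i,0}$ with error covariance $S_{i,0}^{-1}$, or no prior, in which case $S_{i,0}=0$. All noises and prior errors are mutually uncorrelated.

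Assumption 1 holds throughout. The model matrices are deterministic but need not be known in advance. The sensor information $M_{e,t}=H_{e,t}^\top R_{e,t}^{-1}H_{e,t}$ may be singular or zero.

For a network trajectory $p$ on $[0,\bar k]$, define

$$E_k(p)=\sum_i\Big(\|x_{i,0}\|^2_{S_{i,0}}+\sum_{t<k}\|(\mathsf D^np_i)_t\|^2_{Q_{i,t}^{-1}}\Big)+\sum_e\sum_{t\le k}\|p_{e,t}\|^2_{M_{e,t}}.$$

By the least-squares characterization of Kalman filtering [20], the centralized posterior information matrix $S_k$ satisfies

$$x^\top S_kx=\min\{E_k(p):p\text{ has final state }x\}. \tag{3}$$

If $S_k\succ0$, then $P_k=S_k^{-1}$ is the smallest error covariance of a linear unbiased estimator.

**Remark 1 (Other dynamics).** Decoupled time-varying dynamics with invertible transition matrices $\Phi_i$ and positive definite process covariances reduce to $n=1$ through $p_{i,t}=\Phi_i(t,0)^{-1}x_{i,t}$. Theorem 1 then applies with $\beta$ computed in the new coordinates. It may be large if the transition matrices grow or decay.

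## III. Information-Form Observer and Distributed Correction

The observer has two parameters: an integer resolution $b\ge8$ and a share $\eta\in[0,1)$. This section introduces its variables, then its prediction and correction steps.

### A. Dyadic averages

Let $r_k(t)=\min\{t,\bar k-t\}$. Call a dyadic interval $W\subseteq[0,\bar k]$ *allowed* if it is a singleton, or if $5b^2|W|\le r_k(t)$ for all $t\in W$. The maximal allowed intervals partition $[0,\bar k]$ and are called *windows*. Let $m_k$ be their number, and let $z_{i,k}\in\mathbb R^{dm_k}$ collect the means of $p_i$ over them.

**Proposition 1 (Size and recursion).** One has $m_k\le21b^2\log_2(k+2)$, and $x_{i,k}$ is a subvector of $z_{i,k}$. Moreover,
$$z_{i,k+1}=F_kz_{i,k}+G_kw_{i,k},$$
where $[F_k\ \,G_k]$ is surjective and depends only on $k,b,n,d$.

*Proof.* The parent of a window of length $2^j$ is not allowed, so $r_k<(10b^2+2)2^j$ on that window. Hence there are at most $20b^2+4\le21b^2$ windows of each length. At most $\log_2(k+2)$ lengths occur.

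The last $n$ samples are singletons, and together with $w_{i,k}$ they determine the next sample. Since $r_{k+1}\ge r_k$, every other window at time $k+1$ is a union of windows at time $k$. Its mean is therefore linear in $z_{i,k}$. Surjectivity holds because every list of means is attained by a piecewise constant trajectory. ∎

### B. Sparsity-preserving prediction

We associate a *factor* $a$ with each agent and each sensor, and write $i\in a$ if it involves agent $i$. The process information of agent $i$ is shared among its factors with weights

$$\omega_{i,i}=1-\eta,\qquad \omega_{i,e}=\eta/\Delta_i\quad(i\in e).$$

Factor $a$ stores a convex quadratic function of $z_a=\operatorname{col}(z_i)_{i\in a}$. Initially, $f_{i,0|-1}=\|x_{i,0}-\bar x_{i,0}\|^2_{S_{i,0}}$ and $f_{e,0|-1}=0$. The measurement update is

$$f_{e,k|k}=f_{e,k|k-1}+\|y_{e,k}-H_{e,k}p_{e,k}\|^2_{R_{e,k}^{-1}},\qquad f_{i,k|k}=f_{i,k|k-1}. \tag{4}$$

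The prediction is carried out separately for each factor:

$$f_{a,k+1|k}(z_a')=\min_{\substack{z_a,w_a:\\ z_i'=F_kz_i+G_kw_i,\ i\in a}}\Big\{f_{a,k|k}(z_a)+\sum_{i\in a}\omega_{i,a}\|w_i\|^2_{Q_{i,k}^{-1}}\Big\}. \tag{5}$$

This is a Riccati step in information form, of order at most $2dm_k$. It uses only data of the agents in $a$, and each factor stores $O(d^2m_k^2)$ numbers.

### C. Correction step

The estimate $\hat x_k$ is the state subvector of a minimizer of

$$\sum_{i\in\mathcal V}f_{i,k|k}(z_i)+\sum_{e\in\mathcal E}f_{e,k|k}(z_e). \tag{6}$$

This cost consists of convex local and pairwise terms, so the partition-based ADMM of [21], used in [1], applies to it. The recursions (4)–(5) do not use the solution of (6), so solver errors do not accumulate in them.

> **Algorithm 1.** At each time $k$:
> 1. update each factor by (4);
> 2. solve (6) by exchanges between neighbors, and read $\hat x_{i,k}$ from $z_i$;
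> 3. predict each factor by (5).

Let $z^\top\Lambda_kz$ be the quadratic part of (6). The *reported information* $\hat S_k$ is defined by

$$x^\top\hat S_kx=\min\{z^\top\Lambda_kz:z\text{ has state subvector }x\}.$$

To interpret it, give each factor a private copy $u^a$ of the trajectories of its agents, with cost

$$J_i(u)=\|x_{i,0}(u)\|^2_{S_{i,0}}+(1-\eta)\sum_{t<k}\|(\mathsf D^nu)_t\|^2_{Q_{i,t}^{-1}},$$

$$J_e(u)=\sum_{t\le k}\|u_t\|^2_{M_{e,t}}+\sum_{i\in e}\omega_{i,e}\sum_{t<k}\|(\mathsf D^nu_i)_t\|^2_{Q_{i,t}^{-1}}.$$

A family $(u^a)$ is *tied* if all copies of each agent have the same window means.

**Proposition 2 (Sparsity and variational form).** The off-diagonal blocks of $\Lambda_k$ vanish between non-neighbors. Problem (6) is equivalent to minimizing, over tied families, the sum of the prior, measurement, and process terms introduced in (4)–(5) and their initialization. In particular,

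$$x^\top\hat S_kx=\min\Big\{\sum_aJ_a(u^a):(u^a)\text{ is tied, with final state }x\Big\}. \tag{7}$$

*Proof.* Each factor involves one agent or two neighbors. By Proposition 1, the means at time $k+1$ depend on the past only through the means at time $k$. Induction on $k$ then shows that $f_{a,k|k}(z_a)$ is the least accumulated cost of factor $a$ over trajectories with means $z_a$. Summing over $a$ proves the claim. ∎

## IV. Performance Analysis

We first define the constant governing the loss and state the main theorem. Its proof combines a consistency argument with a smoothing operator that turns a tied family into a single trajectory.

### A. Burstiness and main result

An interval $I\subseteq[0,k-1]$ is *admissible* at time $k$ if $|I|\ge b$ and

$$\frac{r_k(t)}{5b}\le|I|\le\frac{5r_k(t)}{b}\qquad\text{for all }t\in I.$$

Let $J_{e,I}$ collect the terms of $J_e$ that involve only samples in $I$.

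**Definition 1.** The *burstiness* $\beta_k$ is the least $\beta\in[1,\infty]$ such that

$$\sum_{t\in I}\Big(\operatorname*{avg}_{s\in I}\|u_s\|_{M_{e,t}}\Big)^2\le\beta\,J_{e,I}(u), \tag{8}$$

$$\sum_{t\in I}\Big(\operatorname*{avg}_{s\in I}\|w_s\|_{Q_{i,t}^{-1}}\Big)^2\le\beta\sum_{t\in I}\|w_t\|^2_{Q_{i,t}^{-1}} \tag{9}$$

for all admissible $I$, all sensors $e$, all agents $i$, and all sequences $u,w$.

Each inequality concerns a single sensor or agent. No observability property of the network is involved.

**Theorem 1 (Consistency and near-optimality).** For the system (1)–(2) on any graph, and any $k$ with $\beta_k<\infty$,

$$\hat S_k\preceq S_k\preceq\rho_k\hat S_k,\qquad \rho_k=\Big(1+\frac Cb\Big)\frac{\beta_k}{1-\eta}, \tag{10}$$

where $C$ is an absolute constant. If $S_k\succ0$ and (6) is solved exactly, then $\hat x_k$ is unique and unbiased, and its error covariance $\Sigma_k$ satisfies

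$$P_k\preceq\Sigma_k\preceq\hat S_k^{-1}\preceq\rho_kP_k. \tag{11}$$

Taking $\eta=0$ and $b$ of order $1/\varepsilon$ gives the factor $(1+\varepsilon)\beta_k$. A positive $\eta$ lets a sensor bridge missing measurements, as part (iii) below shows.

**Proposition 3 (Bounds on the burstiness).** Let $I$ be admissible.

(i) If $M_{e,t}=\mu_t\bar M_e$ with scalars $\mu_t>0$, then (8) holds with $\beta=\operatorname{avg}_I(\mu)\operatorname{avg}_I(1/\mu)$. This is the best constant when $\eta=0$ and $\bar M_e\ne0$.

(ii) If $M_{e,t}\preceq\chi M_{e,s}$ for all $s,t\in I$, then (8) holds with $\beta=\chi$.

(iii) Let $\eta>0$, $K\le b$, and $\chi\ge1$. Suppose that $M_{e,t}\preceq\bar M_e\preceq\sigma^2\operatorname{blkdiag}(Q_{i,t}^{-1})_{i\in e}$ for all $t$. Suppose also that, on every interval of $K$ samples,
$$\sum_t\|u_t\|^2_{\bar M_e}\le\chi\sum_t\|u_t\|^2_{M_{e,t}}\qquad\text{whenever }\mathsf D^nu=0.$$
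Then (8) holds with $\beta=2\chi(1+4K^{2n}\sigma^2\Delta/\eta)$.

Parts (i) and (ii) apply equally to (9). In particular, $\beta_k=1$ for every time-invariant network.

The proof is in Appendix A. We next establish two lemmas needed for Theorem 1.

### B. Consistency

**Lemma 1.** One has $\hat S_k\preceq S_k$. If $\hat S_k\succ0$, the exact estimate is unique and unbiased, and $\Sigma_k\preceq\hat S_k^{-1}$.

*Proof.* Copying one trajectory $p$ to all factors gives a tied family. Its cost is at most $E_k(p)$, since $\sum_{a\ni i}\omega_{i,a}\le1$. This proves the first claim.

Let $\xi$ be coordinates on the space of tied families, and let $L\xi$ be the final state. By Proposition 2, the correction minimizes a cost $\|\Gamma\xi-c\|^2$, and $x^\top\hat S_kx=\min\{\|\Gamma\xi\|^2:L\xi=x\}$.

Let $\xi^*$ be the copied true trajectory, and set $\nu=c-\Gamma\xi^*$. Up to signs, $\nu$ stacks the whitened prior errors, the whitened measurement noises, and the vectors $\sqrt{\omega_{i,a}}\,Q_{i,t}^{-1/2}w_{i,t}$. It is thus the image of a white vector under a contraction, so $\mathbb E\nu=0$ and $\operatorname{Cov}\nu\preceq I$.

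Since $\hat S_k\succ0$, we have $\ker\Gamma\subseteq\ker L$. Every minimizer therefore gives $\hat x_k-x_k=L\Gamma^\dagger\nu$. For any vector $\nu$,
$$\|L\Gamma^\dagger\nu\|_{\hat S_k}\le\|\Gamma\Gamma^\dagger\nu\|\le\|\nu\|.$$
Hence $\hat S_k^{1/2}L\Gamma^\dagger$ is a contraction, which gives $\Sigma_k\preceq\hat S_k^{-1}$. ∎

### C. Reconstruction from window means

Let $\mathsf A_I(t,s)=1/|I|$ for $t,s\in I$, and zero otherwise.

**Lemma 2 (Smoothing operator).** There exist matrices $\mathsf X$ on $[0,\bar k]$ and $\mathsf Y$ on $[0,k-1]$, and weights $\lambda_I\ge0$ supported on singletons and admissible intervals, such that:

(a) $\mathsf Xu$ depends only on the window means of $u$, and agrees with $u$ on the first and last $n$ samples;

(b) $\mathsf D^n\mathsf X=\mathsf Y\mathsf D^n$;

(c) $|\mathsf X(t,s)|$ and $|\mathsf Y(t,s)|$ are at most $\sum_I\lambda_I\mathsf A_I(t,s)$;

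(d) $\sum_{I\ni t}\lambda_I\le1+C/b$ for every $t$.

*Proof.* We proceed in four steps.

*Step 1: a single scale.* Work on $\mathbb Z$, with the shift $(\mathsf Zu)_t=u_{t+1}$. Define
$$\mathsf B_h=\frac1h\sum_{s=0}^{h-1}\mathsf Z^s,\qquad \mathsf T_h=\mathsf Z^{1-h}\mathsf B_h^2.$$
Then
$$\mathsf T_h(t,s)=\frac{(h-|t-s|)_+}{h^2}=\frac1h\sum_{|I|=h}\mathsf A_I(t,s). \tag{12}$$

Let $\mathsf P_h$ replace a sequence by its mean on each block $[ah,(a+1)h)$. It commutes with $\mathsf D\mathsf B_h=(\mathsf Z^h-\mathsf I)/h$. Therefore, for $r=0,1,2$,
$$\mathsf D^r\mathsf T_h\mathsf P_h=\mathsf G^{(r)}\mathsf D^r,\qquad \mathsf G^{(r)}=\mathsf Z^{1-h}\mathsf B_h^{2-r}\mathsf P_h\mathsf B_h^r.$$
Each $\mathsf G^{(r)}$ is doubly stochastic, and its entries vanish for $|t-s|\ge2h$.

For $j\ge0$, take $h=2^j$ and put
$$\ell_j=(b+2)h,\qquad L_j=b^2h,\qquad \mathsf U_j^{(r)}=\mathsf T_{bh}\mathsf G^{(r)},\qquad \mathsf U_j=\mathsf U_j^{(0)}.$$
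Then $\mathsf D^r\mathsf U_j=\mathsf U_j^{(r)}\mathsf D^r$. The column sums and the bandwidth of $\mathsf G^{(r)}$ give
$$0\le\mathsf U_j^{(r)}(t,s)\le\frac{(\ell_j-|t-s|)_+}{(bh)^2}=\Big(1+\frac2b\Big)^2\mathsf T_{\ell_j}(t,s). \tag{13}$$

The operator $\mathsf U_j$ fixes affine sequences. Indeed, for affine $u$, the sequence $\mathsf P_hu-u$ is $h$-periodic with zero mean, so $\mathsf B_h$ annihilates it. The symmetric averages $\mathsf T_h$ and $\mathsf T_{bh}$ fix $u$.

*Step 2: combining the scales.* Fix a smooth nondecreasing function $g$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$\psi_j(t)=g(t/L_j)\,g((\bar k-t)/L_j),\qquad \varphi_{-1}=1-\psi_0,\qquad \varphi_j=\psi_j-\psi_{j+1}.$$
The functions $\varphi_j$ are nonnegative and sum to one. For $j\ge0$ and $r\le2$, we have $|\mathsf D^r\varphi_j|\le CL_j^{-r}$, and $\mathsf D^r\varphi_j$ vanishes outside
$$\mathcal T_j=\{t:L_j-2\le r_k(t)\le4L_j+2\}.$$
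Since $b\ge8$, we have $2\ell_j+2\le L_j/2$. Hence
$$L_j/2\le r_k(s)\le5L_j\quad\text{for every }s\text{ within distance }2\ell_j\text{ of }\mathcal T_j. \tag{14}$$

With $\varphi_j$ acting by multiplication, set
$$\mathsf X=\varphi_{-1}+\sum_{j\ge0}\varphi_j\mathsf U_j=\mathsf I+\sum_{j\ge0}\varphi_j(\mathsf U_j-\mathsf I).$$
For $t\in\mathcal T_j$, the value $(\mathsf U_ju)_t$ depends only on means over dyadic blocks of length $2^j$ lying within distance $\ell_j$ of $t$. By (14), these blocks lie in $[0,\bar k]$, and every window meeting them has length at most $2^j$. They are therefore unions of windows.

Where $\varphi_{-1}\neq0$, we have $r_k<2b^2$, so the windows are singletons. Finally, $\mathsf X$ acts as the identity where $r_k\le b^2$. This proves (a).

*Step 3: differences.* The discrete Leibniz rule gives
$$(\mathsf D^n\mathsf Xu)_t=\Big(\big(\varphi_{-1}+\sum_{j\ge0}\varphi_j\mathsf U_j^{(n)}\big)\mathsf D^nu\Big)_t+\sum_{j\ge0}\sum_{r=1}^n\binom nr(\mathsf D^r\varphi_j)_t\big(\mathsf D^{n-r}(\mathsf U_j-\mathsf I)u\big)_{t+r}. \tag{15}$$

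Consider the last factor, and write $t'=t+r$.

- For $r=1$, it is a convex combination of differences $v_s-v_{t'}$, where $v=\mathsf D^{n-1}u$ and $|s-t'|<\ell_j$. Telescoping expresses it in terms of $\mathsf D^nu$, with coefficients of modulus at most one.
- For $r=n=2$, since $\mathsf U_j$ fixes affine sequences, it is a convex combination of the remainders $u_s-u_{t'}-(s-t')(\mathsf Du)_{t'}$. These are combinations of values of $\mathsf D^2u$, with coefficients at most $\ell_j$.

Thus (15) defines a matrix $\mathsf Y$ satisfying (b). The contribution of scale $j$ to the double sum has entries of modulus at most
$$C\Big(\frac1{L_j}+\frac{\ell_j}{L_j^2}\Big)\le\frac C{b\ell_j},$$
supported on $t\in\mathcal T_j$ and $|t-s|\le\ell_j+2$. On this set $\mathsf T_{2\ell_j}(t,s)\ge1/(8\ell_j)$. The contribution is therefore bounded by
$$\frac Cb\,\mathbf 1_{\mathcal T_j}(t)\,\mathsf T_{2\ell_j}(t,s). \tag{16}$$

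*Step 4: the weights.* Assign the following weights, adding them when an interval occurs twice:

- $\varphi_{-1}(t)$ to the singleton $\{t\}$;
- $(1+2/b)^2\ell_j^{-1}\max_I\varphi_j$ to each interval $I$ of length $\ell_j$;
- $C/(b\ell_j)$ to each interval of length $2\ell_j$ that meets $\mathcal T_j$.

Property (c) follows from (12), (13), and (16). Since $L_j/b\le\ell_j$ and $2\ell_j\le5L_j/(2b)$, (14) shows that every non-singleton of positive weight is admissible.

If $|I|=\ell_j$ and $t\in I$, then $\max_I\varphi_j\le\varphi_j(t)+C/b$. By (14), at most four scales $j\ge0$ contribute at any $t$. Hence
$$\sum_{I\ni t}\lambda_I\le(1+2/b)^2\sum_{j\ge-1}\varphi_j(t)+C/b,$$
which proves (d). ∎

### D. Proof of Theorem 1

Let $c_b=1+C/b$ be the bound in Lemma 2(d). By (c) and the triangle inequality,
$$\|(\mathsf Xu)_t\|_{M_{e,t}}\le\sum_{I\ni t}\lambda_I\operatorname*{avg}_{s\in I}\|u_s\|_{M_{e,t}}.$$
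Square this, apply Cauchy–Schwarz with (d), and sum over $t\le k$. Inequality (8), which is trivial for singletons, gives

$$\sum_{t\le k}\|(\mathsf Xu)_t\|^2_{M_{e,t}}\le c_b\beta_k\sum_I\lambda_IJ_{e,I}(u)\le c_b^2\beta_kJ_e(u). \tag{17}$$

The last step uses (d) again, since each term of $J_e$ receives total weight at most $c_b$. The same argument applied to $\mathsf Y$, with (b) and (9), gives

$$\sum_{t<k}\|(\mathsf D^n\mathsf Xu)_t\|^2_{Q_{i,t}^{-1}}\le c_b^2\beta_k\sum_{t<k}\|(\mathsf D^nu)_t\|^2_{Q_{i,t}^{-1}}. \tag{18}$$

Now let $(u^a)$ attain the minimum in (7). By (a), the trajectory $p_i=\mathsf Xu_i^a$ is the same for every factor $a$ involving $i$. It also has the initial and final states of the copies. Apply (17) to each $u^e$ and (18) to each $u^i$ to obtain

$$x^\top S_kx\le E_k(p)\le\frac{c_b^2\beta_k}{1-\eta}\sum_aJ_a(u^a)=\frac{c_b^2\beta_k}{1-\eta}\,x^\top\hat S_kx.$$

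Together with Lemma 1, this proves (10). If $S_k\succ0$, then $\hat S_k\succ0$, and (11) follows from Lemma 1 and the optimality of $P_k$. ∎

### E. Bounded memory

**Assumption 2 (Uniform observability).** In suitable units, $Q_{i,t}^{-1}\preceq I$ for all $i,t$. There are $K_0$ and $\kappa$ such that
$$\sum_{t\in I}\|p_t\|^2\le\kappa E_I(p)$$
for every trajectory $p$ and every interval with $|I|\ge K_0$. Here $E_I$ collects the process and measurement terms involving only samples in $I$.

Let $T=\max\{K_0,\lceil2+4b\sqrt\kappa\,\rceil\}$. Start a copy of Algorithm 1 at each multiple of $T$ and run it for $2T$ steps. Only the first copy uses the prior. The output is that of the oldest active copy.

**Corollary 1.** Suppose that Assumption 2 holds, that the burstiness of every copy is always at most $\beta$, and that corrections are exact. Then, for all $k\ge T$, (11) holds with $\rho_k=(1+C/b)\beta/(1-\eta)$, where $P_k$ is the covariance of the Kalman filter using all past data. Each agent has at most $42b^2\log_2(2T+2)$ position-sized variables. In the absence of noise, the estimation error is zero for $k\ge2T$.

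*Proof.* Let the output copy start at time $s\le k-T$, and let $S_k^{(s)}$ be the Kalman information for its data. By Assumption 2, $S_k^{(s)}\succ0$. If $s=0$, apply Theorem 1.

Otherwise, let $p$ attain $x^\top S_k^{(s)}x$. Let $\psi$ be zero for $t\le s+1$, one for $t\ge k-1$, and linear in between. The trajectory $\psi p$, extended by zero, has final state $x$, no prior cost, and no larger measurement cost. Moreover,
$$\|\mathsf D^n(\psi p)-\psi\,\mathsf D^np\|_{\ell^2}\le\frac4{T-2}\|p\|_{\ell^2[s,k]}\le\frac1b\|x\|_{S_k^{(s)}}.$$
Hence $S_k\preceq(1+1/b)^2S_k^{(s)}$, and Theorem 1 applied to the copy gives (11). For $k\ge2T$ the output copy has no prior, so without noise $\nu=0$ in the proof of Lemma 1. ∎

## V. Limits of Sparse Information Filters

We now consider every sparse representation, however it is computed.

**Definition 2.** A matrix $\hat S$ is *$m$-sparse* if
$$x^\top\hat Sx=\min\{z^\top\Lambda z:C_iz_i=x_i\text{ for all }i\},$$
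where each $z_i$ has dimension at most $m$, each $C_i$ is surjective, and $\Lambda\succeq0$ has zero blocks between distinct non-neighbors. Let $\rho_k^*(m)$ be the infimum of the numbers $\rho$ for which some $m$-sparse $\hat S$ satisfies $\hat S\preceq S_k\preceq\rho\hat S$.

Every consistent linear unbiased filter has $\hat S\preceq S_k$. Thus $\rho_k^*(m)$ bounds from below the conservatism of the covariance that such a filter reports.

**Theorem 2 (Optimality of the factor and of the memory).** Consider scalar single integrators on trees of maximum degree three, with relative position measurements and positive priors.

(a) Fix $b\ge8$, $\eta\in[0,1)$, $\beta\ge1$, and $m(k)=o(k)$. For each $k$ there is a network with $\beta_k\le\beta$ such that, along this sequence,
$$\liminf_{k\to\infty}\rho_k^*(m(k))\ge\beta.$$

(b) For all $k,m\ge1$, there is a time-invariant network with
$$\rho_k^*(m)\ge\frac1{150}\big\lfloor k^{1/(2m+2)}\big\rfloor.$$

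Take $\eta=0$ and $21b^2\log_2(k+2)\le m=o(k)$. By Theorems 1 and 2(a), the worst value of $\rho_k^*(m)$ over scalar single-integrator networks with $\beta_k\le\beta$ lies between $\beta-o(1)$ and $(1+C/b)\beta$. Since $\beta$ is arbitrary, $o(k)$ variables give no bounded factor under unrestricted switching. By part (b), a bounded factor requires $m=\Omega(\log k)$ even without switching.

### A. A bottleneck network

Let $q=m+1$. Take a path $c_{-q},\dots,c_q$, called the *bus*. For $j=1,\dots,q$, attach a left leaf to $c_{-j}$ and a right leaf to $c_j$. Both of these links have precision $\mu_j(t)$.

For a large number $\Omega$, give the bus links precision $\Omega$, the bus agents process variance $\Omega$, and all agents prior variance $\Omega$. For $\theta\in\mathbb R^q$, let $x^\pm(\theta)$ equal $\theta$ on the left leaves, $\pm\theta$ on the right leaves, and zero on the bus. Put $S^\pm(\theta)=\|x^\pm(\theta)\|_{S_k}^2$.

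**Lemma 3.** $\rho_k^*(m)\ge\min_{\|\theta\|=1}S^-(\theta)/S^+(\theta)$.

*Proof.* Let $\hat S$ be $m$-sparse with $\hat S\preceq S_k\preceq\rho\hat S$, and split $x^\pm=x_L\pm x_R$ into its left and right parts. The minimum-norm minimizer $z$ for $x_L$ in Definition 2 is linear in $\theta$. Since $q>m$, some unit vector $\theta$ gives $z_{c_0}=0$. The two sides of the tree are then decoupled, so $z$ may be taken to be zero on the right.

By optimality, $z^\top\Lambda z'=0$ whenever $z'$ represents the zero state. The state $x_R$ has a representative supported on the right, and this is also $\Lambda$-orthogonal to $z$, by sparsity. Hence $z$ is $\Lambda$-orthogonal to all representatives of $\pm x_R$, and
$$\|x^\pm\|^2_{\hat S}=\|x_L\|^2_{\hat S}+\|x_R\|^2_{\hat S}.$$
Consequently, $S^-(\theta)\le\rho\|x^-\|^2_{\hat S}=\rho\|x^+\|^2_{\hat S}\le\rho S^+(\theta)$. ∎

For fixed $k$, let $\Omega\to\infty$. The terms of $E_k$ with weight $\Omega$ are quadratic penalties and become constraints, while those with weight $1/\Omega$ disappear. In particular, all bus agents take a common value $\xi_t$. The quadratic forms $S^\pm$ converge to the constrained minima, uniformly on the unit sphere. It therefore suffices to bound these limits, which we still denote by $S^\pm$.

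### B. Proof of Theorem 2(a)

Give the leaves process variance $1/\Omega$, so that they are constant in the limit. Fix an integer $\nu\ge4$, and set
$$\tau=\Big\lfloor\frac k{5b\nu^2}\Big\rfloor,\qquad h=\frac{(\beta-1)\tau}{1+1/\nu}.$$
For large $k$ we have $q\le\tau$. The *bursts* of pair $j$ are the times $t\in[k/\nu,k-k/\nu]$ with $t\equiv j\pmod\tau$. Let $\mu_j(t)=1+h$ at these times, and $\mu_j(t)=1$ otherwise.

An admissible interval containing a burst has length at least $k/(5b\nu)\ge\nu\tau$. It thus contains at most $(1+1/\nu)|I|/\tau$ bursts of pair $j$. Hence $\operatorname{avg}_I\mu_j\le\beta$ and $\operatorname{avg}_I(1/\mu_j)\le1$. Proposition 3(i) gives $\beta_k\le\beta$.

Let $\|\theta\|=1$. For $x^-$, the optimal bus value is zero. Each pair has at least $(1-3/\nu)k/\tau$ bursts, so
$$S^-(\theta)=2\sum_{j,t}\mu_j(t)\theta_j^2\ge2k\Big(1+(\beta-1)\frac{1-3/\nu}{1+1/\nu}\Big).$$

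For $x^+$, choose $\xi_t=\theta_j$ at the bursts of pair $j$, and $\xi_t=0$ otherwise. A time without a burst costs $2$. A burst of pair $j$ costs $2\sum_l(\theta_l-\theta_j)^2\le4+4q\theta_j^2$. Therefore
$$S^+(\theta)\le2(k+1)+8q(k/\tau+1)=2k(1+o(1)).$$

Apply Lemma 3, and let $\nu$ tend to infinity sufficiently slowly with $k$. ∎

### C. Proof of Theorem 2(b)

Let $\lambda=\lfloor k^{1/(2q)}\rfloor$. Since $\rho_k^*\ge1$, we may assume $\lambda\ge2$. Put $\ell_j=\lambda^{2j-1}$ and $\tau_j=\lambda^{2j}\le k$. Give the leaves of pair $j$ link precision $1/\ell_j$ and process variance $1/\ell_j$. Let $\|\theta\|=1$.

For $x^-$, let $u$ be half the difference between the two leaf trajectories of pair $j$, so that $u_k=\theta_j$. Whatever the bus does, this pair costs at least
$$2\big(\|u\|^2/\ell_j+\ell_j\|\mathsf Du\|^2\big).$$
Either $|u|\ge|\theta_j|/2$ on the last $\ell_j+1$ samples, or $u$ changes by at least $|\theta_j|/2$ within $\ell_j$ steps. In both cases the bracket is at least $\theta_j^2/4$. Hence $S^-(\theta)\ge1/2$.

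For $x^+$, let $g_j(t)=(1-(k-t)/\tau_j)_+$, so that $\|g_j\|^2\le\tau_j$ and $\|\mathsf Dg_j\|^2=1/\tau_j$. Put $\alpha_j=\theta_j-\theta_{j+1}$ with $\theta_{q+1}=0$, so that $\|\alpha\|\le2$. Let both leaves of pair $j$ follow $\sum_{l\ge j}\alpha_lg_l$. Let the bus follow $\sum_l\alpha_lg_l$ for $t<k$, with $\xi_k=0$. One side of the tree then costs at most
$$\sum_j\Big[\frac{\theta_j^2}{\ell_j}+\Big(\sum_{l<j}|\alpha_l|\sqrt{\tau_l/\ell_j}\Big)^2+\Big(\sum_{l\ge j}|\alpha_l|\sqrt{\ell_j/\tau_l}\Big)^2\Big].$$

Each inner sum is a convolution of $|\alpha|$ with a geometric sequence of sum at most $2/\sqrt\lambda$. By Young's inequality, the expression is at most $(1+16+16)/\lambda$. Thus $S^+(\theta)\le66/\lambda$, and the limiting ratio is at least $\lambda/132$. Lemma 3, with $\Omega$ large enough, completes the proof. ∎

## VI. Application to Cooperative Localization

*Time-invariant sensing.* Consider single or double integrators with constant noise covariances and constant measurement matrices. With $\eta=0$, Theorem 1 gives the factor $1+\varepsilon$ on every graph.

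For a chain of $N$ agents with unit covariances and an anchor at one end, the total measurement information $M$ is a grounded Laplacian. Its extreme eigenvalues satisfy $N^{-2}\le\lambda_{\min}\le3N^{-2}$ and $\lambda_{\max}\ge1$. The bounds on $\lambda_{\min}$ follow from Cauchy–Schwarz along the chain and from the test vector $p_i=i$. Corollary 1 applies with $\kappa=N^2$, so $O(\varepsilon^{-2}\log(N/\varepsilon))$ variables per agent suffice for all time.

*Comparison with exponential forgetting.* On this chain with $n=d=1$, consider the observer of [1] with scalar forgetting factor $\gamma$ and exact correction. Its steady-state gain is $(1-\gamma)M^{-1}H^\top$. Along an eigenvector of $M$ with eigenvalue $\lambda$, its error variance is
$$V(\lambda)=\frac{\gamma^2+(1-\gamma)^2/\lambda}{1-\gamma^2}.$$

The Kalman variance solves $\lambda P(P+1)=1$, so $P\le\lambda^{-1/2}$. The ratio $V/P$ is therefore at least $\gamma^2/(2(1-\gamma))$ at $\lambda_{\max}$, and at least $(1-\gamma)/(2\sqrt{\lambda_{\min}})$ at $\lambda_{\min}$. Take the geometric mean of these bounds if $\gamma\ge1/2$, and the second bound otherwise. For every $\gamma$, some direction has
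$$V/P\ge\lambda_{\min}^{-1/4}/4\ge\sqrt N/6.$$

*Bearings and dropouts.* For single integrators with constant process covariances, let $M_{e,t}=[I\ {-I}]^\top\Pi_{e,t}[I\ {-I}]$. Here $\Pi_{e,t}$ is the projector orthogonal to a known bearing, or zero if the measurement is lost. Suppose that the anchors are time-invariant, and that $\Pi_{e,t}$ has mean at least $I/\chi$ over every $K$ consecutive samples. Proposition 3(iii) applies with $\eta=1/2$ and $b\ge K$. The loss is then $O(\chi(1+K^2\sigma^2\Delta))$, regardless of the number of agents and of their distance from the anchors.

## VII. Conclusions

For integrator networks, a sparse prediction step can account for process noise and remain close to the Kalman filter. Factor-wise Riccati recursions, tied by logarithmically many averages, give a consistent observer whose loss is governed by the burstiness $\beta$ of individual sensors and agents. In the worst case at a prescribed time, no graph-sparse filter with a sublinear number of variables per agent reports a covariance with an asymptotically smaller factor.

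Three questions remain open. The first is the number of ADMM iterations needed per sample. The second is whether the factor $\beta$ can be improved when burstiness is bounded at all times, which Theorem 2(a) does not exclude. The third is the extension to nonlinear measurements.

## Appendix

### A. Proof of Proposition 3

(i) Put $a_s=\|u_s\|_{\bar M_e}$. The left side of (8) equals $(\sum_I\mu)(\operatorname{avg}_Ia)^2$. By Cauchy–Schwarz,
$$(\operatorname{avg}_Ia)^2\le\operatorname{avg}_I(\mu a^2)\operatorname{avg}_I(1/\mu),$$
with equality for $a=1/\mu$.

(ii) Use $\|u_s\|_{M_{e,t}}\le\sqrt\chi\,\|u_s\|_{M_{e,s}}$ and Jensen's inequality. Neither this argument nor the previous one uses the process terms, so both apply to (9).

(iii) The left side of (8) is at most $\sum_{t\in I}\|u_t\|^2_{\bar M_e}$. On a block $W$ of $K$ samples, write $u=u^0+\tilde u$, where $\mathsf D^nu^0=0$ and $u^0$ agrees with $u$ on the first $n$ samples. In the following, norms are also summed in $\ell^2$ over the block. Since $\tilde u$ is an $n$-fold partial sum of $\mathsf D^nu$,
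$$\|\tilde u\|_{\bar M_e}\le K^n\sigma\|\mathsf D^nu\|_{Q^{-1}}.$$
The excitation hypothesis and the triangle inequality give
$$\|u\|_{\bar M_e}\le\sqrt\chi\,\|u^0\|_{M_e}+\|\tilde u\|_{\bar M_e}\le\sqrt\chi\,\big(\|u\|_{M_e}+2K^n\sigma\|\mathsf D^nu\|_{Q^{-1}}\big).$$
Since $\omega_{i,e}\ge\eta/\Delta$, Cauchy–Schwarz bounds the square of the right side by $\chi(1+4K^{2n}\sigma^2\Delta/\eta)J_{e,W}(u)$. Finally, $|I|\ge b\ge K$, so $I$ can be covered by such blocks inside $I$, with each sample used at most twice. ∎
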